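# False Positives of Posterior Median Thresholding for the Bayesian Group Lasso with an Estimated Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spike and slab group lasso of Xu and Ghosh (2015) puts a uniform prior on the null proportion and estimates the penalty by marginal maximum likelihood. We ask whether this procedure controls false positives when the number $G$ of groups is large, and answer the question for orthogonal designs. On pure noise, the median probability model and the highest posterior probability model contain every group with probability tending to $1/2$, while the posterior median selects nothing. The protection given by the posterior median lasts until the number $s$ of nonzero groups reaches the order $G^{5/6}(\log G)^{1/6}$. There its worst-case false positive rate rises from 0 to 1 along an explicit curve. Replacing the uniform prior by any $\text{Beta}(a,a)$ with $a>1$ removes the transition. The posterior median then has $O(s+\log G)$ false positives at every sparsity exponent below one, although the other two models still fail.

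## 1 Introduction

A spike and slab posterior can be turned into a selected model in several ways:

- The highest posterior probability model (HPPM) is the most probable set of nonzero groups.
- The median probability model (MPM) of Barbieri and Berger (2004) keeps the groups whose inclusion probability exceeds $1/2$.
- The median thresholding model (MTM) keeps the groups in which some coefficient has a nonzero marginal posterior median. It is contained in the MPM.

We compare them in the regression model with $G$ groups of size $m$,
$$
Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),
$$
under the prior of Xu and Ghosh (2015), known as BGL-SS:
$$
\beta_g\sim(1-\pi_0)N_m(0,\sigma^2\tau_g^2I)+\pi_0\delta_0,\qquad
\tau_g^2\sim\text{Gamma}\Big(\frac{m+1}2,\frac{\lambda^2}2\Big),\qquad
\pi_0\sim\text{Beta}(a,a).
$$
Those authors take $a=1$ and choose $\lambda$ to maximize the marginal likelihood. In their simulations the MTM often has far fewer false positives than the HPPM. Their oracle theorem, like its multivariate extension by Liquet et al. (2017), does not explain this gap, because it keeps $G$ fixed and does not learn the hyperparameters.

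Much is known about spike and slab priors when only the mixing weight is learned. Johnstone and Silverman (2004) proved adaptive risk bounds for the posterior median. Castillo and Roquain (2020) and Abraham et al. (2022) proved false discovery rate bounds for rules based on posterior null probabilities. These results hold the slab fixed. Johnstone and Silverman also estimated the slab scale in simulations, but explicitly left that case outside their theory.

Learning the scale is a different problem, because a narrow slab is hard to distinguish from the spike. Bogdan et al. (2008) found by simulation that joint maximum likelihood for the weight and the scale gives many false discoveries under sparsity. They attributed this to weak identifiability and recommended an informative prior on the weight. Scott and Berger (2010) showed that a maximum likelihood weight can collapse to 0 or 1, and contrasted this with the multiplicity correction given by a uniform prior. Stephens (2017) argued that sign probabilities are more robust than inclusion probabilities when the null proportion is poorly identified. The MTM is a rule based on sign probabilities, and our results make that robustness precise and locate its limit.

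In this paper we analyze the procedure with both hyperparameters learned. Let $s$ be the number of nonzero groups. We prove the following.

1. For every $a\ge1$, on pure noise the MPM and the HPPM are the full model with probability tending to $1/2$, while the MTM is empty. For $s\ge\sqrt G$ the worst-case probability that the first two are full tends to 1.
2. For $a=1$ and $s\sim xG^{5/6}(\log G)^{1/6}$, the worst-case false positive rate of the MTM tends to $1-\{2\Phi(k_mx^{-3/4})-1\}^m$, with $k_m$ explicit.
3. For $a>1$ and $s\le G^\gamma$, $\gamma<1$, the MTM has at most $14(s+3\log G)$ false positives with probability tending to 1.

The upper bounds place no condition on the sizes of the nonzero coefficients.

The exponent $5/6$ has a short heuristic explanation, in which we ignore logarithms. The data see a narrow slab mainly through the total prior variance $u$, measured in units of the noise. Maximizing over $\lambda$ then pushes $\pi_0$ down to about $1/(u\sqrt G)$. The posterior sign of a null coefficient has a bias of order $\sqrt u$, so the median leaves zero once $u$ exceeds $G^{-1/3}$. A signal of this energy on $s$ groups has a sum of fourth powers of at least $G^{4/3}/s$. The likelihood detects this sum, and prefers a wider slab, unless it is below $G^{1/2}$. This requires $s\ge G^{5/6}$.

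Section 2 sets up the model and studies the marginal likelihood. Section 3 treats pure noise. Section 4 gives matching upper and lower bounds for the MTM, and Section 5 is a brief discussion. Two technical lemmas are proved in the appendices.

## 2 BGL-SS with an Estimated Penalty

### 2.1 Model Formulation

We assume that $X^TX=nI$ and that $\sigma$ is known. The statistics $Z_g=X_g^TY/(\sigma\sqrt n)$ are then independent $N_m(\theta_g,I)$ with $\theta_g=\sqrt n\beta_g/\sigma$. Put
$$
Q_g=\|Z_g\|^2,\qquad w=1-\pi_0,\qquad v=n(m+1)/\lambda^2,\qquad \alpha=(m+1)/2 .
$$
The slab for $\theta_g$ is $N_m(0,vTI)$, where $T$ is gamma with shape and rate $\alpha$. Its Bayes factor against the spike is $L_v(Q_g)$, where
$$
L_v(x)=E\,e(vT,x),\qquad e(\tau,x)=(1+\tau)^{-m/2}\exp\Big\{\frac{\tau x}{2(1+\tau)}\Big\}.
$$
Let $\varpi$ be the $\text{Beta}(a,a)$ density, with $a\ge1$, and define
$$
r_{w,v}=1-w+wL_v,\qquad \ell(w,v)=\sum_g\log r_{w,v}(Q_g),\qquad M(v)=\int_0^1e^{\ell(w,v)}\varpi(w)\,dw .
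$$
The marginal likelihood $M$ is continuous and satisfies $M(0)=1>M(\infty)$. Let $\hat v$ be its smallest maximizer on $[0,\infty)$. The three models are computed from the posterior at $v=\hat v$. If $\hat v=0$, the prior is a point mass at zero and all three are empty.

For given $v$, the posterior density $f=e^{\ell}\varpi/M$ of $w$ is log-concave. We write $\bar w$ for its mean and $w^*$ for its mode. The inclusion probability of group $g$ is
$$
p_g=\int_0^1\frac{wL_v(Q_g)}{r_{w,v}(Q_g)}f(w)\,dw. \tag{1}
$$

Let $\Theta(s)$ be the set of $\theta$ with at most $s$ nonzero groups. Let $\mathcal N$ be the set of null groups, and FP the number of null groups in the MTM. Throughout, $m$, $a$ and $\gamma\in[0.9,1)$ are fixed, $s\le G^\gamma$, and $G\to\infty$. We set
$$
\delta=(1-\gamma)/5,\qquad v_1=G^{-\delta},\qquad K=4\log^2G,\qquad \omega=\log\log G .
$$

We write "whp" for "with probability tending to one, uniformly over $\Theta(s)$". On such events the $o(\cdot)$ and $O(\cdot)$ terms have deterministic bounds that are uniform in all free variables. The letters $c$ and $C$ denote positive constants. We always work on the event that $\|Z_g-\theta_g\|\le\sqrt{3\log G}$ for every $g$, which holds whp.

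### 2.2 Narrow Slabs

Call a group *small* if $\|\theta_g\|\le\log G$ and *large* otherwise. Small groups have $Q_g\le K$, and large groups have $Q_g\ge K/16$. In terms of $u=wv$, the log-likelihood is
$$
\Lambda(u,v)=\sum_g\log\Big\{1+u\,\frac{L_v(Q_g)-1}{v}\Big\},
$$
extended by continuity to $v=0$. Let $\Lambda_S$ be the same sum over the small groups. Also define
$$
S=\sum_{\rm small}\frac{Q_g-m}2,\qquad N_k=\sum_{\rm small}\|\theta_g\|^k,\qquad
\zeta=\frac{N_4}{\sqrt{8m(m+2)G}},\qquad b=E(T^2)\sqrt{\frac{m(m+2)}8}.
$$

**Lemma 1.** *Whp, $S=N_2/2+O(\omega\sqrt G)$, and for $0\le u,v\le v_1$,*
$$
\partial_u^2\Lambda_S=-(1+o(1))\frac{mG}2,\qquad \partial_u\Lambda_S(0,v)=S+O(vN_4+v\omega\sqrt G), \tag{2}
$$
$$
\partial_v\Lambda_S=bu\sqrt G\,\Big\{(1+o(1))\zeta-(1+o(1))\,buv\sqrt G+O(\omega+u^2\sqrt G)\Big\}. \tag{3}
$$

No such expansion holds for the large groups. The next lemma shows that, at fixed $u$, they always favor a wider slab.

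**Lemma 2.** *Let $g$ be large, $0<v\le v_1$ and $0<w\le1$. Put $d_g=1-1/L_v(Q_g)$ and $r=r_{w,v}(Q_g)$. For large $G$ we have $d_g\ge cvK$ and*
$$
(v\partial_v-w\partial_w)\log r\ge cw\,d_g^2,\qquad 0\le\partial_w\log r\le\frac{d_g}w,\qquad 0\le-\partial_w^2\log r\le\frac{d_g^2}{w^2}.
$$

These two lemmas are proved in Appendices A and B. We next identify the threshold used by the posterior median.

**Lemma 3.** *Suppose $0<\hat v\le v_1$, and define*
$$
\hat t=\frac{1-\bar w}{\kappa\bar w\sqrt{\hat v}},\qquad \kappa=\sqrt{2/\pi}\;E\sqrt T .
$$
*Uniformly over small groups, $L_{\hat v}(Q_g)=1+o(1)$ and $p_g=(1+o(1))\bar w$. A small group is in the MTM if and only if $\|Z_g\|_\infty>(1+o(1))\hat t$.*

*Proof.* Write $v=\hat v$. Since $vK\to0$, the function $e(vT,Q_g)$ tends to 1 for each $T$. It is dominated by $e^{T/2}$, which is integrable because $\alpha\ge1$. Hence $L_v(Q_g)=1+o(1)$. By (1), $p_g=(1+o(1))\bar w$ and $1-p_g=(1+o(1))(1-\bar w)$.

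Given $T$ and $\theta_g\neq0$, the posterior of $\theta_g$ is $N_m(\varrho Z_g,\varrho I)$ with $\varrho=vT/(1+vT)$. Let $q_g$ be the largest posterior probability, given $\theta_g\ne0$, that a specified coordinate has a specified sign. By dominated convergence,
$$
2q_g-1=\frac{E\big[e(vT,Q_g)\{2\Phi(\sqrt\varrho\,\|Z_g\|_\infty)-1\}\big]}{L_v(Q_g)}=(1+o(1))\,\kappa\sqrt v\,\|Z_g\|_\infty .
$$
The group is in the MTM exactly when $p_gq_g>1/2$, that is, when $2q_g-1>(1-p_g)/p_g$. ∎

### 2.3 Wide Slabs

Let $P_{w,v}$ be the law under which the $Q_g$ are independent with density $r_{w,v}$ relative to $\chi^2_m$. Let $P_0$ and $E_0$ refer to $\theta=0$. We exclude wide slabs by tests, in the manner of Schwartz (1965).

For $Q=\|Z\|^2$ with $Z\sim N_m(\vartheta,I)$, a Gaussian integral gives $E\,e(\tau,Q)=\exp(\tau\|\vartheta\|^2/2)$ for $\tau>-1$. Therefore the bounded functions
$$
\psi_1=1-e(-\tfrac14,\cdot),\qquad \psi_2=1-2e(-\tfrac14,\cdot)+e(-\tfrac12,\cdot)
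$$
satisfy $E\psi_k(Q)=(1-e^{-\|\vartheta\|^2/8})^k$. Write $\bar\psi_k=G^{-1}\sum_g\psi_k(Q_g)$ and $J_v=1-E(1+vT/4)^{-m/2}$. Averaging over the prior and using Jensen's inequality,
$$
E_{w,v}\bar\psi_1=wJ_v,\qquad E_{w,v}\bar\psi_2\ge wJ_v^2,\qquad J_v\ge cv_1\ \text{ for }v\ge v_1. \tag{4}
$$
Differentiating the gamma density of $vT$ also gives
$$
v\,\partial_v\log L_v(x)=\alpha\{E(T\mid Q=x,\ \theta\ne0)-1\}\ge-\alpha. \tag{5}
$$

**Lemma 4.** *For large $G$, $L_v(x)<1$ whenever $v\ge G^5$ and $x\le4\log G$. For any event $\mathcal E$ determined by the $Q_g$,*
$$
E_0\Big[1_{\mathcal E}\sup_{v_1\le v\le G^5}M(v)\Big]\le C\log G\int_0^1(1+\sqrt{Gw})\,\sup_{v\ge v_1}P_{w,v}(\mathcal E)^{1/2}\,dw .
$$

*Proof.* The first claim follows from $L_v(x)\le e^{x/2}v^{-1/2}ET^{-1/2}$. For the second, start from
$$
\sup_{v_1\le v\le G^5}e^{\ell(w,v)}\le e^{\ell(w,v_1)}+\int_{v_1}^{G^5}|v\partial_v\ell|\,e^{\ell}\,\frac{dv}v .
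$$
By (5), under $P_{w,v}$ each term of $v\partial_v\ell$ is a conditional expectation of $\alpha(T-1)1\{\theta_g\ne0\}$. The terms are independent and centered, with variance at most $\alpha w$. The Cauchy–Schwarz inequality gives $E_0[1_{\mathcal E}|v\partial_v\ell|e^\ell]\le\{\alpha Gw\,P_{w,v}(\mathcal E)\}^{1/2}$. Now integrate against the bounded density $\varpi$. ∎

## 3 Selection on Pure Noise

Let $\xi=\sum_g(Q_g-m)/\sqrt{2mG}$, which is asymptotically standard normal when $\theta=0$.

**Theorem 5.** *Let $a\ge1$ and $\theta=0$. With probability tending to one, the following statements hold.*

1. *The MTM is empty.*
2. *If $\xi<0$, then $\hat v=0$.*
3. *If $\xi>0$, then both the MPM and the HPPM contain all $G$ groups.*

*Proof.* Take $\gamma=0.9$, so that $v_1=G^{-0.02}$. The event $\mathcal E=\{\bar\psi_1\le G^{-0.45}\}$ holds whp. For $w\ge G^{-0.4}$ and $v\ge v_1$, (4) and Hoeffding's inequality give $P_{w,v}(\mathcal E)\le\exp(-cG^{0.16})$. The bound in Lemma 4 is thus $O(G^{-0.1}\log G)$. Hence, whp, $M(v)<1$ for all $v\ge v_1$.

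For $v\le v_1$, put $\nu=v\sqrt{mG/2}$. By (2),
$$
\ell(w,v)=(\xi+o(1))\,w\nu-(1+o(1))\,w^2\nu^2/2. \tag{6}
$$
Since $\xi$ is asymptotically normal, it suffices to prove the claims along sequences of data sets in these events for which $\xi\to\xi_0$, with $\xi_0$ finite and nonzero. If $\xi_0<0$, then (6) is negative whenever $w\nu>0$, so $\hat v=0$.

Suppose $\xi_0>0$. By (6), $M\le C/\nu$ for $v\le v_1$, and $M$ converges locally uniformly in $\nu$ to
$$
M_0(\nu)=\int_0^1e^{\xi_0w\nu-w^2\nu^2/2}\varpi(w)\,dw .
$$
We have $M_0'(0)>0$. Along a further subsequence, $\hat\nu$ therefore converges to a maximizer $\nu_0\in(0,\infty)$ of $M_0$. The posterior of $w$ converges to
$$
f_0(w)\propto e^{-\nu_0^2(w-w_0)^2/2}\varpi(w),\qquad w_0=\xi_0/\nu_0 .
$$
The equation $M_0'(\nu_0)=0$ reads $\int w^2f_0=w_0\int wf_0$.

We claim that $w_0>1/2$. Otherwise $\varpi(w_0+y)\ge\varpi(w_0-y)$ for all $y>0$, so $\int wf_0\ge w_0$. Then $\int w^2f_0>(\int wf_0)^2\ge w_0\int wf_0$, a contradiction.

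It follows that $f_0(\frac12+y)>f_0(\frac12-y)$ for $0<y<1/2$, so $\bar w$ has a limit in $(1/2,1)$. By Lemma 3 the MPM is full. Also $\hat t\ge cv_1^{-1/2}$, so the MTM is empty.

A model $A$ of size $k$ has posterior probability proportional to $\mathrm B_k\prod_{g\in A}L_{\hat v}(Q_g)$, where $\mathrm B_k=\mathrm B(k+a,G-k+a)=\mathrm B_{G-k}$. For $k\le G/2$ and large $G$,
$$
\frac{\mathrm B_k}{\mathrm B_0}=\prod_{i=0}^{k-1}\frac{a+i}{G-k+a+i}\le(2/3)^k .
$$
Since $L_{\hat v}(Q_g)\to1$ uniformly, every other model is less probable than either the empty model or the full model. The log odds of the full model against the empty one are $\ell(1,\hat v)\to\nu_0^2(w_0-\frac12)>0$. So the HPPM is full. ∎

A second moment argument of the kind used by Ingster (1997) extends the failure to sparse signals.

**Corollary 6.** *If $a\ge1$ and $s\ge\sqrt G$, then $\sup_{\theta\in\Theta(s)}P_\theta(\text{the MPM and the HPPM are full})\to1$.*

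*Proof.* Fix $\mu>0$. Independently for each group, let $\|\theta_g\|=\mu$ with probability $1/(2\sqrt G)$, and let $\theta_g=0$ otherwise. Then $\theta\in\Theta(s)$ with probability tending to one.

The likelihood ratio of the resulting law of $(Q_g)$ to $P_0$ has second moment at most $\{1+e^{\mu^2}/(4G)\}^G=O(1)$. By the Cauchy–Schwarz inequality, statement 3 of Theorem 5 still holds with probability tending to one. Under this law $\xi$ has mean $\mu^2/\sqrt{8m}$ and variance tending to 1. Let $\mu\to\infty$. ∎

## 4 False Positives of the Median Thresholding Model

The critical sparsity and the corresponding threshold are
$$
s_G=G^{5/6}(\log G)^{1/6},\qquad t_G(s)=k_m\Big(\frac{s_G}s\Big)^{3/4},\qquad
k_m=\frac m\kappa\sqrt{\frac23}\,\Big\{\frac3{8m(m+2)}\Big\}^{3/8},
$$
with $t_G(0)=\infty$. For $m=1$ we have $\kappa=1/\sqrt2$ and $k_1\approx0.529$. In the proofs we use the equivalent form
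$$
t_G(s)^2=\frac{2m^2G^2\log G}{3\kappa^2(sN^*)^{3/2}},\qquad N^*=\rho\sqrt{8m(m+2)G},\qquad \rho=\sqrt{\tfrac13\log G}. \tag{7}
$$

### 4.1 An Upper Bound for All Sparse Signals

We treat wide and narrow slabs in turn.

**Lemma 7.** *Whp, simultaneously for all $v\ge v_1$, at most $14(s+3\log G)$ null groups have $p_g>1/2$.*

*Proof.* Write $r_g=r_{w,v}(Q_g)$. Since $w\partial_w\log r_g=1-1/r_g\le1$,
$$
w(\log f)'(w)\le s+a-1+\sum_{g\in\mathcal N}(1-1/r_g). \tag{8}
$$
If $w(\log f)'(w)<-1$ at some $w$, then $\bar w<2w$. Indeed, by log-concavity the excess over $w$ is then stochastically smaller than an exponential variable with mean less than $w$.

First take $w=v_1$. The function $1-1/r_{w,v}$ is monotone with values in $[-1,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, whp the sum in (8) is within $\omega\sqrt G$ of its mean for every $v$. By the Cauchy–Schwarz inequality and (4),
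$$
E_0(1/r-1)=E_0\frac{(r-1)^2}r\ge(E_0|r-1|)^2\ge c(wJ_v)^2\ge cv_1^4 .
$$
Since $Gv_1^4=G^{\gamma+\delta}$, the right side of (8) tends to $-\infty$. Hence $\bar w\le2v_1$.

Next take $w=\bar w/2$. Here $w(\log f)'(w)\ge-1$, so (8) gives $\sum_{\mathcal N}(1/r_g-1)\le s+a$. Suppose $p_g>1/2$. Then $L_v(Q_g)>1$, and Jensen's inequality in (1) gives $\bar wL_v(Q_g)>1-\bar w$. Thus $r_g>3/2-\bar w$. The function $\log r-1+1/r$ is nonnegative, increases for $r>1$, and exceeds $1/14$ at $r=3/2$. For large $G$, therefore,
$$
\tfrac1{14}\#\{g\in\mathcal N:p_g>1/2\}\le s+a+\sup_{w\le1/4,\ v\ge v_1}\sum_{g\in\mathcal N}\log r_{w,v}(Q_g).
$$

It remains to bound the supremum. For $v\ge G^5$ the sum is nonpositive by Lemma 4. Otherwise, round $w$ up to a multiple of $1/G$, and round $v$ up to the grid $v_1(1+1/G)^k$. By (5), this lowers the sum by at most a constant. There are $O(G^2\log G)$ grid points. At each of them, Markov's inequality shows that the sum exceeds $\frac52\log G$ with probability at most $G^{-5/2}$. So whp the supremum is at most $3\log G-a$. ∎

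**Lemma 8.** *Whp, the following holds if $0<\hat v\le v_1$. For $a>1$, $\hat t\ge2\sqrt{\log G}$. For $a=1$,*
$$
\hat t\ge\min\{2\sqrt{\log G},\ (1-o(1))\,t_G(s)\}.
$$

*Proof.* Write $v=\hat v$ and suppose that $\hat t<2\sqrt{\log G}$. Then $\bar w\to1$. Since $f$ is nonincreasing on $[w^*,1]$, we have $1-w^*\le2(1-\bar w)\to0$. Put
$$
I=mGv^2/2,\qquad \varepsilon=v^2\sqrt G,\qquad W=v^2N_4+\sum_{\rm large}d_g^2 .
$$

*Step 1: the first order condition in $v$.* Let $D(w)=(v\partial_v-w\partial_w)\ell=v(\partial_v\Lambda)(wv,v)$. Integration by parts gives $\int w(\partial_w\ell)f=B-a$, where
$$
B=f(1)\quad\text{if }a=1,\qquad B=(a-1)\int_0^1\frac w{1-w}f(w)\,dw\quad\text{if }a>1 .
$$
Hence $M'(v)=0$ is equivalent to
$$
B+\int Df=a. \tag{9}
$$
By (3) and Lemma 2, $D(w)\ge cwW-C(\omega\varepsilon+\varepsilon^2)$. Therefore
$$
B+cW\le a+C(\omega\varepsilon+\varepsilon^2). \tag{10}
$$

*Step 2: the first order condition in $w$.* The prior density is nonincreasing on $[1/2,1]$, so $\partial_w\ell(w^*,v)\ge0$. By Lemmas 1 and 2,
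$$
(1+o(1))I\le vN_2/2+2\sum_{\rm large}d_g+O(W+\omega\sqrt I). \tag{11}
$$
By the Cauchy–Schwarz inequality, both $vN_2$ and $\sum d_g$ are at most $\sqrt{sW}$. By (10), $W\le C(\omega^2+\varepsilon^2)$. Moreover, $\varepsilon^2=o(I)$ and $\varepsilon\sqrt s=o(I)$. So (11) gives $I=O(\omega\sqrt s+\omega^2)$, and hence $\omega\varepsilon\to0$. Returning to (10),
$$
B\le a+o(1),\qquad W=O(1). \tag{12}
$$
If $a>1$, Jensen's inequality gives $B\ge(a-1)\bar w/(1-\bar w)\to\infty$. This contradicts (12) and proves the first claim. From now on $a=1$.

*Step 3: a lower bound for $1-\bar w$.* By Lemmas 1 and 2 and (12), $-(\log f)''$ is at least $(1-o(1))I$ on $[0,1]$, and at most $(1+o(1))I+O(1)$ on $[1/2,1]$. The lower bound gives
$$
(1-o(1))\,I\int(w-w^*)^2f\le-\int(w-w^*)f'\le1 .
$$
Consequently, by Chebyshev's inequality,
$$
|\bar w-w^*|=O(I^{-1/2}),\qquad f(w^*)\ge c\sqrt I. \tag{13}
$$
Since $\bar w\to1$, we have $f(w^*)\to\infty$, whereas $f(1)\le2$ by (12). Thus $w^*$ is interior, and
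$$
\log\{f(w^*)/2\}\le\{(1+o(1))I+O(1)\}(1-w^*)^2/2 .
$$
This forces $I\to\infty$. Together with (13), it gives $(1-\bar w)^2\ge(1-o(1))(\log I)/I$. Hence $\kappa^2\hat t^2\ge(1-o(1))(\log I)/(Iv)$.

Because $\hat t^2<4\log G$, it follows that $v\ge G^{-1/3-o(1)}$, and so $\log I\ge(\frac13-o(1))\log G$. We obtain
$$
\kappa^2\hat t^2\ge(1-o(1))\frac{2\log G}{3mGv^3},\qquad\text{and in particular}\quad Gv^3\ge c. \tag{14}
$$
By Lemma 2, $\sum d_g\le CW/(vK)=O(I/K)$. The large groups are thus negligible in (11), which becomes
$$
mGv\le(1+o(1))N_2\le(1+o(1))\sqrt{sN_4}. \tag{15}
$$
This is impossible if $s=0$, so we may assume $s\ge1$.

*Step 4: comparison with a wider slab.* Let $v'=\rho/(bv\sqrt G)$. By (14) and $\varepsilon\to0$,
$$
v'\le v_1,\qquad v'/v\to\infty,\qquad \log(v'/v)\le(\tfrac16+o(1))\log G=(1+o(1))\rho^2/2 .
$$
Integrate (3) from $v$ to $v'$ at $u=wv$. The large groups contribute a nonnegative amount by Lemma 2, so
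$$
\Delta(w):=\Lambda(wv,v')-\Lambda(wv,v)\ge(1-o(1))\,w\rho\zeta-(1+o(1))\rho^2/2 .
$$
Since $v$ is a global maximizer of $M$,
$$
M(v)\ge M(v')\ge\frac1{v'}\int_0^ve^{\Lambda(u,v')}du=\frac v{v'}M(v)\int e^{\Delta}f .
$$
Jensen's inequality gives $\int\Delta f\le\log(v'/v)$. Since $\bar w\to1$, this yields $\zeta\le(1+o(1))\rho$, that is, $N_4\le(1+o(1))N^*$. Substituting in (15) and then in (14) gives $\hat t\ge(1-o(1))t_G(s)$ by (7). ∎

**Theorem 9.** *Fix $\gamma<1$ and $\eta\in(0,1)$, and let $s\le G^\gamma$. The following bounds hold with probability tending to one, uniformly over $\Theta(s)$. If $a>1$,*
$$
\mathrm{FP}\le14(s+3\log G).
$$
*If $a=1$,*
$$
\mathrm{FP}\le\max\Big[14(s+3\log G),\ \#\{g\in\mathcal N:\|Z_g\|_\infty>(1-\eta)\,t_G(s)\}\Big].
$$

*Proof.* We may assume $\gamma\ge0.9$. If $\hat v=0$, the MTM is empty. If $\hat v\ge v_1$, apply Lemma 7. If $0<\hat v<v_1$, apply Lemmas 3 and 8, and recall that every null group has $\|Z_g\|_\infty\le\sqrt{3\log G}$. ∎

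**Remark 1.** If $s\le(k_m/2)^{4/3}G^{5/6}/\sqrt{\log G}$, then $t_G(s)\ge2\sqrt{\log G}$. In this range the bound $14(s+3\log G)$ also holds for the uniform prior.

### 4.2 Least Favorable Signals

The second inequality in (15) is sharp when all nonzero groups have the same norm. We now show that such signals attain the threshold $t_G(s)$.

**Theorem 10.** *Let $a=1$, $s=G^{5/6+o(1)}$ and $\eta\in(0,1)$. Suppose that $s$ groups have norm $\mu$, where $s\mu^4=(1-\eta)N^*$, and that the other groups are null. With probability tending to one, the MTM consists of the groups satisfying*
$$
\|Z_g\|_\infty>(1+o(1))(1-\eta)^{-3/4}\,t_G(s).
$$

*Proof.* Take $\gamma=0.9$. All groups are small, $\zeta=(1-\eta)\rho$, and
$$
\mu^2=G^{-1/6+o(1)},\qquad u^*:=\frac{s\mu^2}{mG}=G^{-1/3+o(1)} .
$$
We first show that $\hat v=(1+o(1))u^*$.

*Step 1: narrow slabs.* By (2), for $v\le v_1$ the maximizer of $\Lambda(\cdot,v)$ on $[0,v_1]$ is $u_v=(1+o(1))u^*$. With $\Psi(v)=\Lambda(u_v,v)$,
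$$
\Lambda(u,v)=\Psi(v)-(1+o(1))\,mG(u-u_v)^2/4. \tag{16}
$$
We have $\Psi'(v)=(\partial_v\Lambda)(u_v,v)$. Putting $y=bu^*v\sqrt G$, we obtain from (3)
$$
\Psi(v)-\Psi(0)=(1+o(1))\zeta y-(1+o(1))y^2/2. \tag{17}
$$
Let $M^*=e^{\Psi(0)}\sqrt{4\pi/(mG)}/u^*=e^{\Psi(0)}G^{-1/6+o(1)}$. Since $M(v)=v^{-1}\int_0^ve^{\Lambda(u,v)}du$, (16) gives
$$
M(v)/M^*\le(1+o(1))\,(u^*/v)\,e^{\Psi(v)-\Psi(0)} .
$$
Fix a small $h>0$. At $v=(1+h)u^*$ this bound is an asymptotic equality, so $M(v)/M^*\to1/(1+h)$. We compare this value with three ranges of $v\le v_1$.

- If $v\le(1-h)u^*$, then (16) gives $M(v)\le\exp\{\Psi(0)+o(1)-ch^2Gu^{*2}\}=o(M^*)$.
- If $v\ge(1+2h)u^*$ and $y\le1/\log G$, then (17) is $o(1)$, so $M(v)/M^*\le(1+o(1))/(1+2h)$.
- If $y>1/\log G$, then $u^*/v\le G^{-1/6+o(1)}$. Also (17) is at most $(1+o(1))\zeta^2/2=\{(1-\eta)^2/6+o(1)\}\log G$. Hence $M(v)=o(M^*)$.

As $h$ is arbitrary, every maximizer of $M$ on $[0,v_1]$ is $(1+o(1))u^*$.

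*Step 2: wide slabs.* Let $\chi_\mu$ be the density of the noncentral $\chi^2_m(\mu^2)$ law relative to $\chi_m^2$. Let $P^*$ be the law with density
$$
R^*=\prod_g\Big[1+\frac sG\{\chi_\mu(Q_g)-1\}\Big]
$$
relative to $P_0$. Under $P^*$ each group is noncentral with probability $s/G$. Appendix A shows that, whp under $\theta$,
$$
\log R^*\le\Psi(0)+G^{1/5}. \tag{18}
$$

The event $\mathcal E=\{\bar\psi_1\ge G^{-0.34},\ \bar\psi_2\le G^{-0.4}\}$ holds whp under $\theta$, because the two means are $G^{-1/3+o(1)}$ and $G^{-1/2+o(1)}$. Under $P_{w,v}$ with $v\ge v_1$, (4) shows that either the first mean is below $G^{-0.34}/2$ or the second is above $cG^{-0.36}$. Hoeffding's inequality gives $P_{w,v}(\mathcal E)\le\exp(-cG^{0.28})$.

Let $\mathcal A$ be the part of $\mathcal E$ on which $\sup_{v_1\le v\le G^5}M(v)\ge R^*\exp(-G^{1/4})$. By Lemma 4,
$$
P^*(\mathcal A)=E_0[1_{\mathcal A}R^*]\le e^{G^{1/4}}E_0\Big[1_{\mathcal E}\sup_{v_1\le v\le G^5}M(v)\Big]=o(1/G).
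$$
The event $\mathcal A$ is symmetric in the $Q_g$. Under $P^*$ the number of noncentral groups equals its mode $s$ with probability at least $1/(G+1)$. Hence $P_\theta(\mathcal A)\le(G+1)P^*(\mathcal A)\to0$.

By (18), whp $M(v)=o(M^*)$ on $[v_1,G^5]$. For $v\ge G^5$, Lemma 4 gives $M(v)<M(0)$. Together with Step 1, this proves that $\hat v=(1+o(1))u^*$.

*Step 3: the threshold.* At $v=\hat v$, (3) gives $D=o(1)$, so the first order condition (9) gives $f(1)=1+o(1)$. By (2), $-(\log f)''=(1+o(1))I$ on $[0,1]$, where $I=mG\hat v^2/2=G^{1/3+o(1)}$. Thus (13) holds, and $w^*\ne1$.

The mode is therefore the interior point $w^*=u_{\hat v}/\hat v\to1$, and $f(w^*)$ has exact order $\sqrt I$. Comparing $f(w^*)$ with $f(1)$ gives $I(1-w^*)^2=(1+o(1))\log I$. By (13), the same holds with $\bar w$ in place of $w^*$. Hence
$$
\kappa^2\hat t^2=(1+o(1))\frac{2\log G}{3mGu^{*3}},\qquad mGu^*=\sqrt{(1-\eta)sN^*}.
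$$
The result follows from (7) and Lemma 3. ∎

Theorems 9 and 10 determine the worst-case false positive rate.

**Corollary 11.** *Let $a=1$ and $s<G$, and suppose that $s/\{G^{5/6}(\log G)^{1/6}\}\to x\in[0,\infty]$. Then*
$$
\sup_{\theta\in\Theta(s)}E_\theta\frac{\mathrm{FP}}{|\mathcal N|}\ \longrightarrow\ 1-\big\{2\Phi(k_mx^{-3/4})-1\big\}^m .
$$
*In particular, the limit is 0 for $x=0$ and 1 for $x=\infty$.*

*Proof.* For a null group, $P(\|Z_g\|_\infty>t)=1-\{2\Phi(t)-1\}^m$. If $0<x<\infty$, then $t_G(s)\to k_mx^{-3/4}$. Apply Theorems 9 and 10 and let $\eta\to0$. The cases $x=0$ and $x=\infty$ follow because $\Theta(s)$ increases with $s$. ∎

## 5 Discussion

A beta prior on $\pi_0$ does correct for multiplicity as long as the slab is not too narrow, as Lemma 7 shows. Estimating $\lambda$ can undo the correction. The marginal likelihood may explain a slight excess of variance by making most groups nonzero and tiny. Inclusion probabilities then exceed $1/2$ for all groups at once. The posterior median resists because the signs of these coefficients remain undetermined.

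This mechanism is consistent with the sensitivity analysis of Xu and Ghosh (2015, Table 3). Under the uniform prior they report misclassification errors of 0.10 for the MTM and 0.55 for the HPPM, and 0.55 is the error of the full model in that example. The example has only four groups and a correlated design, so it lies outside our theorems.

The practical recommendation is to use the posterior median with $a>1$. Equation (9) explains the effect of this small change. For $a>1$ it bounds the posterior mean of $(1-\pi_0)/\pi_0$. For $a=1$ it bounds only the posterior density of $\pi_0$ at zero, which allows the posterior to concentrate very near zero.

Our results concern false positives and make no claim about power or estimation error. They assume an orthogonal design, a known variance, a fixed common group size and the global maximizer of the marginal likelihood. The proofs discard terms that are only logarithmically smaller than the leading ones, so the limit in Corollary 11 may be approached slowly. The case $a<1$, where the posterior of $\pi_0$ need not be log-concave, is not covered.

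## Appendix A: Expansion of the Log-Likelihood

Define polynomials $H_k$ by $e(\tau,x)=\sum_{k\ge0}\tau^kH_k(x)$. They are rescaled Laguerre polynomials, and $H_1(x)=(x-m)/2$. The identity $E_0\,e(\tau,Q)e(\tau',Q)=(1-\tau\tau')^{-m/2}$ shows that they are orthogonal under $\chi_m^2$, with
$$
E_0H_1^2=m/2,\qquad E_0H_2^2=m(m+2)/8 .
$$
The identity for $E\,e(\tau,Q)$ in Section 2.3 gives $E_\theta H_k(Q_g)=(\|\theta_g\|^2/2)^k/k!$.

*Proof of Lemma 1.* Put $t_k=ET^k$. For $\tau\ge0$ we have $|\partial_\tau^ke(\tau,x)|\le C_k(1+x)^ke(\tau,x)$. Hence $\partial_v^kL_v(x)=O(K^k)$ for $x\le K$ and $v\le v_1$, and the Taylor coefficients of $L_v$ at $v=0$ are $t_kH_k$.

It follows that $h(u,v,x)=\log\{1+u(L_v(x)-1)/v\}$ is smooth on $[0,v_1]^2$, with derivatives of order $k$ bounded by $O(K^k)$. Its Taylor series is $\sum_{i\ge1,j\ge0}u^iv^jP_{ij}(x)$ for polynomials $P_{ij}$, where
$$
P_{1j}=t_{j+1}H_{j+1},\qquad P_{20}=-\tfrac12H_1^2,\qquad P_{21}=-t_2H_1H_2,\qquad P_{22}=-t_3H_1H_3-\tfrac12t_2^2H_2^2 .
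$$
Expand the smooth functions $\partial_u^2h$, $\{\partial_uh(0,v,x)-H_1(x)\}/v$ and $u^{-1}\partial_vh$ to a fixed order greater than $1/\delta$. The remainders, summed over the small groups, are $o(1)$. Only finitely many sums $\Sigma_{ij}=\sum_{\rm small}P_{ij}(Q_g)$ therefore matter.

Each such sum has variance $O(G+sK^C)=O(G)$. By Chebyshev's inequality, whp all of them are within $\omega\sqrt G$ of their means. The mean of $P_{ij}(Q_g)$ is a polynomial in $\|\theta_g\|^2$. By orthogonality, all the means $E\Sigma_{ij}$ are $O(G)$, and
$$
E\Sigma_{10}=N_2/2,\qquad E\Sigma_{11}=t_2N_4/8=b\zeta\sqrt G,\qquad E\Sigma_{1j}=O(K^{j-1}N_4)\quad(j\ge2),
$$
$$
E\Sigma_{20}=-(1+o(1))\frac{mG}4,\qquad E\Sigma_{21}=O(N_2+KN_4),\qquad E\Sigma_{22}=-(1+o(1))\frac{b^2G}2 .
$$
Since $S=\Sigma_{10}$ and $v_1K\to0$, the statement about $S$ and (2) follow.

For (3), consider $u^{-1}\partial_v\Lambda_S=\sum_{i,j\ge1}ju^{i-1}v^{j-1}\Sigma_{ij}+o(1)$, where the sum is finite.

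- The terms with $i=1$ give $(1+o(1))b\zeta\sqrt G+O(\omega\sqrt G)$.
- The term $(i,j)=(2,1)$ is $o(N_4)+O(Gu^2+\omega\sqrt G)$, because $uN_2\le u\sqrt{sN_4}\le\sqrt{s/G}\,(Gu^2+N_4)$.
- The other terms with $i=2$ give $-(1+o(1))b^2Guv$.
- The terms with $i\ge3$ give $O(Gu^2)$.

Adding them proves (3). ∎

*Proof of (18).* We have $\chi_\mu(x)=e^{-\mu^2/2}E\cosh(\mu\sqrt x\,U_1)$, where $U$ is uniform on the unit sphere. The coefficient of $\mu^{2k}$ is a polynomial of degree $k$ in $x$. Since $E_0[\chi_\mu H_j]=(\mu^2/2)^j/j!$, this coefficient equals $c_kH_k$ for a constant $c_k$, and $c_1=1/m$. For $x\le K$, therefore,
$$
1+\frac sG\{\chi_\mu(x)-1\}=1+u^*H_1+\frac sG(c_2\mu^4H_2+c_3\mu^6H_3)+O\Big(\frac sG\mu^8K^4\Big).
$$
Here $s\mu^4/G=G^{-1/2+o(1)}$, while $u^*$ and $\mu^4$ are $G^{-1/3+o(1)}$. The logarithm of the right side is thus
$$
\log(1+u^*H_1)+\frac sG(c_2\mu^4H_2+c_3\mu^6H_3)+O(G^{-5/6+o(1)}).
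$$
By the estimates above, $\sum_gH_2(Q_g)$ and $\sum_gH_3(Q_g)$ are $O(G^{1/2+o(1)})$. Summing over $g$ gives $\log R^*\le\Lambda(u^*,0)+G^{1/6+o(1)}$. Finally, $\Lambda(u^*,0)\le\Psi(0)$. ∎

## Appendix B: Contribution of the Large Groups

*Proof of Lemma 2.* We first show that, for $x\ge x_0$ and $0<v\le v_0$ with suitable constants, $d=1-1/L_v(x)$ satisfies
$$
d\ge c\min(vx,1),\qquad v\partial_v\log L_v(x)\ge d+cd^2. \tag{19}
$$
Put $y=vx/2$ and $F_x(y)=L_{2y/x}(x)$. Choose $y_1<\alpha$ with $y_1/(1-y_1/\alpha)=3$. As $x\to\infty$, $F_x$ converges to $Ee^{yT}=(1-y/\alpha)^{-\alpha}$ uniformly on $[0,y_1]$, together with its first two derivatives. This follows by dominated convergence with the bound $C(1+T)^2e^{y_1T}$.

For $x\ge x_0$, both $F_x'$ and $F_x''$ therefore lie in $[1/2,C]$ on $[0,y_1]$, and $y_1F_x'(y_1)/F_x(y_1)\ge2$. For $y\le y_1$ we get
$$
y/2\le F_x-1\le Cy,\qquad yF_x'-F_x+1=\int_0^ytF_x''(t)\,dt\ge y^2/4 .
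$$
Since $v\partial_v=y\partial_y$, this proves (19) when $vx/2\le y_1$.

Now let $v\le v_0=2y_1/x_0$ and $x>x_1=2y_1/v$. The function $L_v$ increases in $x$. So does $v\partial_v\log L_v$, by (5) and the monotone likelihood ratio of $e(\tau,x)$. Comparison with $x_1$ gives $d\ge c$ and $v\partial_v\log L_v\ge2\ge d+d^2$. This completes the proof of (19).

Apply (19) at $x=Q_g\ge K/16$. Since $vK\to0$, we get $d_g\ge cvK$. With $L=L_v(Q_g)\ge1$ we have $wL\le r\le L$. The remaining claims follow from
$$
(v\partial_v-w\partial_w)\log r=\frac{wL}r\,(v\partial_v\log L-d_g),\qquad \partial_w\log r=\frac{L-1}r,\qquad \partial_w^2\log r=-\Big(\frac{L-1}r\Big)^2 .
$$
∎

## References

Abraham, K., Castillo, I., and Roquain, E. (2022). "Empirical Bayes cumulative ℓ-value multiple testing procedure for sparse sequences." *Electronic Journal of Statistics*, 16: 2033–2081.

Barbieri, M. M. and Berger, J. O. (2004). "Optimal predictive model selection." *Annals of Statistics*, 32: 870–897.

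Bogdan, M., Ghosh, J. K., and Tokdar, S. T. (2008). "A comparison of the Benjamini-Hochberg procedure with some Bayesian rules for multiple testing." *IMS Collections*, 1: 211–230.

Castillo, I. and Roquain, E. (2020). "On spike and slab empirical Bayes multiple testing." *Annals of Statistics*, 48: 2548–2574.

Ingster, Y. I. (1997). "Some problems of hypothesis testing leading to infinitely divisible distributions." *Mathematical Methods of Statistics*, 6: 47–69.

Johnstone, I. M. and Silverman, B. W. (2004). "Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences." *Annals of Statistics*, 32: 1594–1649.

Liquet, B., Mengersen, K., Pettitt, A. N., and Sutton, M. (2017). "Bayesian variable selection regression of multivariate responses for group data." *Bayesian Analysis*, 12: 1039–1067.

Schwartz, L. (1965). "On Bayes procedures." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4: 10–26.

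Scott, J. G. and Berger, J. O. (2010). "Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem." *Annals of Statistics*, 38: 2587–2619.

Stephens, M. (2017). "False discovery rates: a new deal." *Biostatistics*, 18: 275–294.

Xu, X. and Ghosh, M. (2015). "Bayesian variable selection and estimation for group lasso." *Bayesian Analysis*, 10: 909–936.
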